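\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\KK{\mathbb{K}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\Sph{\mathcal{S}}
\newcommand\Pot{\mathcal{L}}
\newcommand\En{\mathcal{E}}
\newcommand\Mes{\mathcal{M}_1}
\newcommand\Cube{\mathcal{C}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Large deviations for the zeros of random polynomials: the log-normal threshold for universality}
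\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large deviations at speed $n^2$ for the empirical measure of the zeros of random orthogonal polynomials with i.i.d.\ real or complex coefficients. The coefficients satisfy a small ball condition, which holds for bounded densities that are bounded below near the origin. For regular bases graded by degree, we prove that the Gaussian large deviation principle holds if and only if $-\log\PP(|a_0|>t)/\log^2t$ tends to infinity. For Kac and elliptic polynomials, we prove a large deviation principle with a new rate function when this ratio has a finite limit. If the limit is zero, we also assume that all moments are finite and that the tail has no large gaps.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\KK$ be $\RR$ (the real case) or $\CC$ (the complex case), and let $\beta\in\{1,2\}$ be its real dimension. For each $n$ we fix a basis $(R_{n,0},\dots,R_{n,n})$ of $\KK_n[X]$. We draw i.i.d.\ coefficients $a_k$ in $\KK$ and we set
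\[
P_n=\sum_{k=0}^n a_kR_{n,k},\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{z_i},
\]
where $z_1,\dots,z_n$ are the zeros of $P_n$. The law of $a_0$ enters in two ways. First, \emph{we assume throughout} that there is $\delta\in(0,1]$ such that, for every $\eps>0$ and all sufficiently small $r$,
\begin{equation}\tag{A}\label{A}
\sup_{x\in\KK}\PP(|a_0-x|\le r)\le r^{\beta-\eps},
\qquad
\inf_{x\in\KK,\ |x|\le\delta}\PP(|a_0-x|\le r)\ge r^{\beta+\eps}.
\end{equation}
In particular there are no atoms, and $\deg P_n=n$ almost surely. Second, we measure the tail by the following limit, when it exists:
\begin{equation}\label{gamma}
\gamma=\lim_{t\to\infty}\frac{-\log\PP(|a_0|>t)}{\log^2t}\in[0,\infty].
\end{equation}
Tails of log-normal type correspond to $0<\gamma<\infty$.

The limit of $\mu_n$ depends very little on the coefficients: for the classical models a logarithmic moment is enough, by Ibragimov and Zaporozhets \cite{IZ} and Kabluchko and Zaporozhets \cite{KZ14}. A large deviation principle was proved by Zeitouni and Zelditch \cite{ZZ} for complex Gaussian coefficients, and by Butez \cite{But} for real Gaussian coefficients. Both articles assume a Bernstein--Markov property and a regularity condition on the support of the orthogonality measure. Ghosh and Zeitouni \cite{GZ} treated Kac polynomials with exponential coefficients. See \cite{FZ,Zel} for other ensembles and for Riemann surfaces.

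The closest work to ours, and the most general published result for i.i.d.\ coefficients that we know, is due to Butez and Zeitouni \cite{BZ}. They show that the Gaussian rate function is universal among the densities $p$ on $\KK$ such that
\begin{equation}\label{BZ}
p(x)\le Ce^{-c|x|^\rho}\quad\text{and}\quad\int_{|x|\le\delta}p^{-\lambda}<\infty\ \text{ for all }\lambda>0,
\end{equation}
for some $C,c,\rho,\delta>0$. Their theorem is stated for Kac polynomials, and they point out that it extends to the bases of \cite{ZZ,But}. Condition \eqref{BZ} implies $\gamma=\infty$ and, by H\"older's inequality, \eqref{A}.

Our aim is to find the exact tail condition for universality and to describe what happens beyond it. The condition is $\gamma=\infty$. For finite $\gamma$, a few exponentially large coefficients become affordable at speed $n^2$, and we compute their effect for weighted monomial bases. For instance, for Kac or elliptic polynomials and a density proportional to $\exp(-\lambda\log^p(1+|x|))$ with $\lambda>0$, we obtain three regimes:
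\begin{center}
\begin{tabular}{l@{\hspace{1cm}}l@{\hspace{1cm}}l}
$p>2$ & $\gamma=\infty$ & the Gaussian rate function,\\
$p=2$ & $\gamma=\lambda$ & a different rate function for each $\lambda$,\\
$1<p<2$ & $\gamma=0$ & a new rate function, independent of $p$ and $\lambda$.
\end{tabular}
\end{center}

Spaces of probability measures carry the weak topology. We say that $(\mu_n)$ satisfies the \emph{large deviation principle} with rate function $I$ if $I$ is lower semi-continuous and, for all Borel sets $A$,
\[
-\inf_{\mathrm{Int}A}I\le\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le-\inf_{\mathrm{Clo}A}I .
\]
Thus the speed is always $n^2$.

\subsection*{Orthogonal polynomials}

As in \cite{ZZ,But}, we work on the sphere $\Sph=\CC\cup\{\infty\}$. Let $\psi(z)=\frac12\log(1+|z|^2)$, and let $[z,\zeta]=|z-\zeta|e^{-\psi(z)-\psi(\zeta)}$ be the chordal distance. For $\mu\in\Mes(\Sph)$ put
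\[
U_\mu(z)=\int\log[z,\zeta]\,d\mu(\zeta),\qquad \En(\mu)=-\iint\log[z,\zeta]\,d\mu(z)d\mu(\zeta).
\]
A \emph{potential} is a function $u=U_\mu+c$ with $c\in\RR$. We write $\mu=\mu_u$, $c=c_u$ and
\[
V(u)=2c_u-\En(\mu_u)\in[-\infty,\infty).
\]
The set of potentials is $\Pot=\Pot_\CC$, and $\Pot_\RR$ consists of those invariant under $z\mapsto\bar z$. A nonzero $P\in\KK_n[X]$ defines $u_P=\frac1n\log|P|-\psi\in\Pot_\KK$. The measure of $u_{P_n}$ is $\mu_n$.

\begin{definition}[Regular bases]
Let $A_n$ be the determinant of $(R_{n,k})_k$ in the basis $(X^k)_k$. The bases are \emph{regular} if there is a bounded potential $g$ such that:
\begin{enumerate}
\item[\rm(R1)] for every continuous function $v>g$ on $\Sph$, we have $\max_k u_{R_{n,k}}\le v$ for large $n$;
\item[\rm(R2)] $n^{-2}\log|A_n|^2\to V(g)$.
\end{enumerate}
They are \emph{graded} if $\deg R_{n,k}=k$ for all $k$.
\end{definition}

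Proposition \ref{examples} gives examples. Orthonormal bases with the Bernstein--Markov property are regular as soon as the support is non-polar and the weight is continuous on the sphere; the non-thinness required in \cite{But} is not needed. The orthonormal polynomials of a Stahl--Totik regular measure with non-polar support are also regular.

\begin{theorem}[Optimal tail condition for universality]\label{thmuniv}
Assume \eqref{A} and that the bases are regular. Let
\[
I(\mu)=\frac\beta2\Big(\En(\mu)+2\sup_\Sph(U_\mu-g)+V(g)\Big),
\]
except that $I(\mu)=\infty$ in the real case if $\mu$ is not invariant under $z\mapsto\bar z$.
\begin{enumerate}
\item If $\gamma=\infty$, then $(\mu_n)$ satisfies the large deviation principle with good rate function $I$, in $\Mes(\Sph)$ and in $\Mes(\CC)$.
\item Conversely, if the bases are graded and this principle holds in one of these spaces, then the limit \eqref{gamma} exists and is infinite.
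\end{enumerate}
\end{theorem}

For non-thin supports, $I$ is the rate function of \cite{ZZ,But}; see Proposition \ref{examples}. The next theorem shows that $\gamma$ is the relevant parameter whatever the rate function is.

\begin{theorem}[The rate function determines the tail]\label{thmtail}
Assume \eqref{A}, that the bases are regular and graded, and that all moments of $a_0$ are finite. If $(\mu_n)$ satisfies a large deviation principle in $\Mes(\Sph)$, then the limit \eqref{gamma} exists. Its value is determined by $g$ and the rate function.
\end{theorem}

\subsection*{Kac and elliptic polynomials}

We now consider bases of the form
\begin{equation}\label{monomial}
R_{n,k}=\alpha_{n,k}X^k,\qquad \alpha_{n,k}>0,\qquad \max_k\Big|\frac1n\log\alpha_{n,k}-f\Big(\frac kn\Big)\Big|\longrightarrow0,
\end{equation}
where $f$ is continuous and concave on $[0,1]$. Profiles of this kind are used in \cite{KZ14}. The main examples are:
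\begin{center}
\begin{tabular}{l@{\hspace{0.7cm}}l@{\hspace{0.7cm}}l}
Kac & $\alpha_{n,k}=1$ & $f(t)=0$,\\[2pt]
Elliptic & $\alpha_{n,k}=\binom nk^{1/2}$ & $f(t)=-\frac12\big(t\log t+(1-t)\log(1-t)\big)$,\\[2pt]
Rescaled Weyl & $\alpha_{n,k}=(n^k/k!)^{1/2}$ & $f(t)=\frac12(t-t\log t)$.
\end{tabular}
\end{center}
Such bases are graded and regular, with the continuous potential
\[
g=\max_{0\le t\le1}\ell_t,\qquad\text{where}\quad \ell_t(z)=f(t)+t\log|z|-\psi(z).
\]
A coefficient of size $e^{sn}$ at an index $k\approx tn$ gives a term whose potential is close to $\ell_t+s$. The function $g-\ell_t$ is convex in $\log|z|$, and its infimum is $0$ because $f$ is concave. So for $s>0$ the open set $\{g<\ell_t+s\}$ is nonempty and connected.

\begin{definition}[Filling of a potential]
Let $w\le g$ be a potential, $t\in[0,1]$ and $s>0$. Let $\Omega_{t,s}(w)$ be the connected component of $\{w<\ell_t+s\}$ which contains $\{g<\ell_t+s\}$. We set
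\[
w_{t,s}=\ell_t+s\ \text{ on }\Omega_{t,s}(w),\qquad w_{t,s}=w\ \text{ elsewhere.}
\]
For a bounded, possibly empty, set $\xi\subset[0,1]\times(0,\infty)$, we denote by $w^\xi$ the smallest potential above $w$ and all the $w_{t,s}$, $(t,s)\in\xi$. We put $|\xi|^2=\sum_{(t,s)\in\xi}s^2$.
\end{definition}

For $0<\gamma<\infty$ we define, with $\inf\emptyset=\infty$,
\begin{equation}\label{rate}
I_\gamma(\mu)=\inf\Big\{\frac\beta2\big(V(g)-V(w)\big)+\gamma|\xi|^2\ :\ w\in\Pot_\KK,\ w\le g,\ \mu_{w^\xi}=\mu\Big\}.
\end{equation}
We set $I_0(\mu)=0$ if $\mu$ is invariant under all rotations $z\mapsto e^{i\theta}z$. For the other measures, $I_0$ is given by \eqref{rate} without the term $\gamma|\xi|^2$.

\begin{theorem}[Large deviation principle beyond universality]\label{thmheavy}
Assume \eqref{A}, and \eqref{monomial} with $f$ continuous and concave.
\begin{enumerate}
\item If $0<\gamma<\infty$, then $(\mu_n)$ satisfies the large deviation principle with good rate function $I_\gamma$, in $\Mes(\Sph)$ and in $\Mes(\CC)$.
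\item Suppose that $\gamma=0$, that all moments of $a_0$ are finite, and that for every $\eta>0$
\[
\log\PP(t\le|a_0|\le t^{1+\eta})=o(\log^2t)\qquad(t\to\infty).
\]
Then $(\mu_n)$ satisfies the large deviation principle in $\Mes(\Sph)$ with good rate function $I_0$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thmtail}, the functions $I_\gamma$ differ from each other and from $I$. One might expect $\max(w,\ell_t+s)$ in place of $w_{t,s}$. Only one component has to be filled because, on the others, the small coefficients can cancel the large term at no extra cost.

The minimization can be carried out in the following example.

\begin{corollary}[Hole probability for Kac polynomials]\label{hole}
For Kac polynomials satisfying \eqref{A} with $0<\gamma<\infty$, and for $r>1$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\PP\big(P_n\text{ has no zero in }\{|z|<r\}\big)=-\frac{\beta\gamma\log^2r}{\beta+2\gamma\log r}.
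\]
\end{corollary}

As $\gamma\to\infty$ this tends to $-\frac\beta2\log r$; compare with \cite[Corollary 2]{ZZ}.

Some cases are not settled here. For power tails, and for finite $\gamma$ with graded regular bases other than \eqref{monomial}, we prove that the Gaussian principle fails but we do not obtain a replacement. Assumption \eqref{A} also excludes the positive coefficients considered in \cite{GZ,BZ}.

\subsection*{Outline of the article}

We first prove Theorem \ref{thmheavy}, and then indicate what changes for general bases. The joint density of the zeros is never used. There are four steps:
\begin{enumerate}
\renewcommand\labelenumi{\arabic{enumi})}
\item estimate the cost of the small coefficients by volumes of convex sets;
\item show that $o(n)$ large coefficients act by filling, and that each filling can be realized;
\item deduce the large deviation principle on the sphere;
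\item return to the plane.
\end{enumerate}

Working with potentials instead of zeros was suggested in \cite[Section 1.6]{ZZ}. The volume asymptotics of Lemma \ref{volume} are a one-dimensional case of a theorem of Berman and Boucksom \cite{BB}. A few large variables also drive the deviations of the Wigner matrices of Bordenave and Caputo \cite{BC}, and the typical zeros for coefficients with logarithmic tails \cite{KZ13}. The main new ingredient is Step 2. It relies on two classical devices: differential operators that remove terms from a sparse sum, as in Nazarov's work on Tur\'an's lemma \cite{Naz}, and the solution of a Cousin problem by H\"ormander's estimate \cite{Hor}.

Section 2 collects the potential theory. Section 3 proves Theorem \ref{thmheavy} and Section 4 proves the first part of Theorem \ref{thmuniv}. The converse statements and Corollary \ref{hole} are proved in Section 5.

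\section{Definitions and notations}

Let $\omega$ be the uniform probability measure on $\Sph$. We give $\Pot$ the topology of $L^1(\omega)$. Inequalities between functions are meant on all of $\Sph$ unless a set is specified. The following facts are standard; see \cite{Ran,SaT,GuZ}.

\begin{enumerate}
\item[(P1)] The map $u\mapsto(\mu_u,c_u)$ is a homeomorphism from $\Pot$ onto $\Mes(\Sph)\times\RR$, and $c_u-\frac12\le\max u\le c_u$.
\item[(P2)] Potentials are upper semi-continuous. A function $u\not\equiv-\infty$ on $\CC^*=\CC\setminus\{0\}$ extends to a potential if and only if it is bounded above and $u+\psi$ is subharmonic. An inequality $u\le v$ between potentials that holds almost everywhere on an open set holds everywhere on it.
\item[(P3)] (Hartogs' lemma.) If $E$ is compact and $v$ is continuous, then $\{u\in\Pot:u<v\text{ on }E\}$ is open.
\item[(P4)] Each $u\in\Pot_\KK$ is the decreasing limit of continuous potentials $u^j>u$ in $\Pot_\KK$. We keep the notation $u^j$. By Dini's argument, if $v>u$ is continuous then $u^j<v$ for large $j$.
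\item[(P5)] If $u,v\in\Pot_\KK$ and $v$ is bounded, there is a largest potential below $\min(u,v)$. We denote it by $u\wedge v$; it belongs to $\Pot_\KK$. This operation commutes with decreasing limits. By (P4), $u\wedge v$ is continuous if $u$ and $v$ are.
\item[(P6)] (Gluing.) Let $u\le v$ be potentials which agree on $\partial\Omega\cap\CC^*$, with $\Omega$ open. The function equal to one of them on $\Omega$ and to the other one elsewhere defines a potential. Indeed it lies between $u$ and $v$, which gives semi-continuity and the sub-mean inequality at boundary points.
\end{enumerate}
By (P6), applied to $w$ and $\max(w,\ell_t+s)$, the function $w_{t,s}$ is a potential.

If $\sigma\in\Mes(\Sph)$ and $\mu_u$ have finite energy, expanding the quadratic form gives
\begin{equation}\label{square}
\En(\sigma)+2\int u\,d\sigma=V(u)+\En(\sigma-\mu_u).
\end{equation}
It is classical that the last term is positive unless $\sigma=\mu_u$. Suppose that $u\le v$ and $V(u)>-\infty$. Then $\int v\,d\mu_u$ is finite. Hence so is $\int u\,d\mu_v$, by symmetry, and so is $\int v\,d\mu_v$. Taking $\sigma=\mu_v$ in \eqref{square}, we get
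\[
V(v)-V(u)=2\int(v-u)\,d\mu_v+\En(\mu_v-\mu_u).
\]
Thus \emph{$V$ is increasing, and strictly increasing where it is finite}. Since $\En$ is lower semi-continuous, $V$ is also continuous along decreasing sequences.

For a continuous function $v$ on $\Sph$ and $P\in\KK_n[X]$, we set
\[
\|P\|_v=\sup_\CC|P|e^{-n(v+\psi)},\qquad B_n(v)=\{P\in\KK_n[X]:\|P\|_v\le1\}.
\]
We also write $\|\sum b_kR_{n,k}\|=\max|b_k|$, and $\Cube_n=\{P\in\KK_n[X]:\|P\|\le1\}$.

\begin{definition}[Domination]
Let $H_n\in\KK_n[X]$, for $n$ in an infinite set, and let $u\in\Pot$. We write $H_n\prec u$ if, for every continuous $v>u$, we have $H_n\in B_n(v)$ for large $n$.
\end{definition}

If $v>u$ is continuous, then $v-\eps>u$ for some $\eps>0$. So it is enough to check that $\|H_n\|_v\le e^{o(n)}$ for all smooth $v>u$. In particular, domination is stable under addition and under multiplication by $e^{o(n)}$. By (P1) and (P3), $H_n\prec u$ means that the $u_{H_n}$ are uniformly bounded above and that all their limit points in $\Pot$ are below $u$. For regular bases, (R1) and (P5) give
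\begin{equation}\label{dom}
\|H_n\|\le e^{o(n)}\ \Longrightarrow\ H_n\prec g,
\qquad\quad
H_n\prec u\text{ and }H_n\prec g\ \Longrightarrow\ H_n\prec u\wedge g.
\end{equation}

We denote by $\Vol$ the Lebesgue measure on $\KK_n[X]$ in the basis $(X^k)$.

\begin{lemma}[Volume of balls]\label{volume}
Let $K\subset\Sph$ be compact and non-polar. Let $\varphi:K\to(-\infty,\infty]$ be continuous, and finite on $K\cap\CC$. Then
\[
\frac1{n^2}\log\Vol\{P\in\CC_n[X]:u_P\le\varphi\text{ on }K\}\longrightarrow\min_{\sigma\in\Mes(K)}\Big(\En(\sigma)+2\int\varphi\,d\sigma\Big).
\]
For every continuous $v\in\Pot_\KK$, we have $n^{-2}\log\Vol B_n(v)\to\frac\beta2V(v)$.
\end{lemma}

\begin{proof}
For $z_0,\dots,z_n\in K$, consider the linear map $\Phi:P\mapsto(P(z_i)e^{-n(\psi+\varphi)(z_i)})_i$. At $\infty$, we read $Pe^{-n\psi}$ as the coefficient of $X^n$. Vandermonde's formula gives
\[
-2\log|\det\Phi|=\sum_{i\ne j}\big(-\log[z_i,z_j]+\varphi(z_i)+\varphi(z_j)\big).
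\]
Choose points that minimize this sum. By Cramer's rule, the image under $\Phi$ of our convex set contains the unit ball of $\ell^1$. It is contained in the unit ball of $\ell^\infty$. So the logarithm of the volume is the minimal sum, up to $O(n\log n)$.

The minimal sum divided by $n^2$ has the stated limit, by the usual argument for Fekete points. For the upper bound, integrate against $\sigma^{\otimes(n+1)}$. For the lower bound, truncate the kernel and take a weak limit of the empirical measures of the points.

For $\KK=\CC$, the second claim follows from \eqref{square}. For $\KK=\RR$, let $B=B_n(v)$. Since $v$ is symmetric, the complex ball lies between $\frac12(B+iB)$ and $B+iB$. This gives the factor $\frac12$.
\end{proof}

Note that $\Vol\Cube_n=|A_n|^\beta e^{O(n)}$. Under (R1) we have $\Cube_n\subset B_n(g^j)$ for large $n$. Working over $\CC$, we see that (R1) implies the upper bound in (R2).

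If regular bases are real, then $g\in\Pot_\RR$. Indeed (R1) then holds for $\tilde g(z)=g(\bar z)$, and hence for $g\wedge\tilde g$. So $V(g)\le V(g\wedge\tilde g)$, which forces $g\le\tilde g$, that is $g=\tilde g$.

\begin{proposition}[Examples of regular bases]\label{examples}
The following bases are regular.
\begin{enumerate}
\item Any orthonormal bases for $L^2(e^{-n\phi}\nu)$, under the following conditions. The probability measure $\nu$ on $\CC$ has non-polar support $K$ in $\Sph$. The function $\phi$ is continuous, and $\varphi=\phi/2-\psi$ extends to a continuous map $K\to(-\infty,\infty]$. The Bernstein--Markov property holds: $\sup_{K\cap\CC}|P|^2e^{-n\phi}\le e^{o(n)}\int|P|^2e^{-n\phi}d\nu$, uniformly on $\CC_n[X]$.

If moreover $K$ is non-thin at each of its points, then $\sup_\Sph(U_\mu-g)=\sup_K(U_\mu-\varphi)$, so that $I$ is the rate function of \cite{ZZ,But}.
\item The orthonormal polynomials $R_k=\kappa_kX^k+\cdots$ of a measure with compact non-polar support $K\subset\CC$, if $\kappa_k^{1/k}\to1/\capa K$.
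\item The bases \eqref{monomial}.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $g$ be the upper semi-continuous regularization of $\sup\{u\in\Pot:u\le\varphi\text{ on }K\}$. It is a bounded potential, and $g\le\varphi$ on $K$ outside a polar set \cite{SaT,GuZ}. The Bernstein--Markov property gives $u_{R_{n,k}}\le\varphi+o(1)$ on $K$, so $u_{R_{n,k}}\le g+o(1)$. This proves (R1).

The set of Lemma \ref{volume} lies in the unit ball of $L^2$, hence in $\Cube_n$. Measures of finite energy do not charge polar sets. So the minimum in that lemma is at least $V(g)$, by \eqref{square}. This proves (R2).

Removing a polar set preserves non-thinness. In the non-thin case we thus have $g\le\varphi$ on all of $K$. Together with $U_\mu-\sup_K(U_\mu-\varphi)\le g$, this gives the equality of the suprema. The additive constant in $I$ is the right one because $\min I=I(\mu_g)=0$.

(2) Let $\mu_K$ be the equilibrium measure and $G(z)=\int\log|z-\zeta|\,d\mu_K(\zeta)-\log\capa K\ge0$. Put $g=G-\psi$. Then $V(g)=-\log\capa K$ and $A_n=\prod_{k\le n}\kappa_k$, which gives (R2). By \cite[Theorem 3.2.1]{StT}, $\varlimsup_k|R_k(z)|^{1/k}\le e^{G(z)}$ on $\CC$. Hence $\varlimsup_n(\frac1n\log|R_{k_n}|-\psi)\le g$ on $\CC$ for any $k_n\le n$. Now (R1) follows from (P1) and (P3).

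(3) We have $u_{R_{n,k}}=\ell_{k/n}+o(1)$, which gives (R1). Since $\inf(g-\ell_t)=0$ for all $t$, Cauchy's inequalities give
\begin{equation}\label{cauchy}
\|P\|\le e^{o(n)}\|P\|_g\qquad\text{uniformly on }\CC_n[X].
\end{equation}
So $B_n(g)\subset e^{o(n)}\Cube_n$, and (R2) follows from Lemma \ref{volume}.
\end{proof}

\section{Large deviations for Kac and elliptic polynomials}

This section proves Theorem \ref{thmheavy}. From now on all potentials belong to $\Pot_\KK$. All our constructions preserve the symmetry $z\mapsto\bar z$, so we treat the real and complex cases together. We set
\[
J(u)=\frac\beta2\big(V(g)-V(u\wedge g)\big)\in[0,\infty].
\]
This function is decreasing in $u$, and $J(u^j)$ increases to $J(u)$. For the constant potentials, $J(-M)\to\infty$ as $M\to\infty$.

\subsection{Step 1: Cost of the small coefficients}

In this step the bases are only assumed to be regular. Let $\eps_n\to0$ with $n\eps_n\to\infty$. For $\Lambda\subset\{0,\dots,n\}$, let $E_\Lambda$ be the span over $\KK$ of the $R_{n,k}$ with $k\notin\Lambda$, and let $Q=\sum_{k\notin\Lambda}a_kR_{n,k}$.

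\begin{proposition}[Probability of a ball]\label{small}
Let $v$ be a continuous potential. The following bounds hold uniformly in $S\in\KK_n[X]$ and in the sets $\Lambda$ with $|\Lambda|\le\eps_nn$.
\begin{enumerate}
\item[\rm(a)] $\PP\big(\|Q\|\le e^{\eps_nn},\ S+Q\in B_n(v)\big)\le e^{-n^2J(v)+o(n^2)}$.
\item[\rm(b)] If some $Q_0\in E_\Lambda$ satisfies $\|Q_0\|\le\delta/2$ and $S+Q_0\in\frac12B_n(v)$, then
\[
\PP\big(\|Q\|\le\delta,\ S+Q\in B_n(v)\big)\ge e^{-n^2J(v)-o(n^2)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D=\Cube_n\cap B_n(v)$ and $D_\Lambda=D\cap E_\Lambda$. Let $\Leb$ denote Lebesgue measure in the coordinates of the basis $(R_{n,k})$, on $\KK_n[X]$ or on $E_\Lambda$.

\emph{Volume of $D$.} Fix $j$ and put $B=B_n(v\wedge g^j)$. For large $n$ we have $\Cube_n\subset B_n(g^j)$. Hence $D=\Cube_n\cap B$ and $\Cube_n+B\subset2B_n(g^j)$. Each set $\Cube_n\cap(x-B)$ lies in a translate of $2D$. Integrating its volume over $x$ gives
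\[
\Vol(\Cube_n)\Vol(B)\le\Vol\big(2B_n(g^j)\big)\Vol(2D).
\]
We also have $\Vol D\le\Vol B$. Apply Lemma \ref{volume} and (R2), and let $j\to\infty$. We obtain $n^{-2}\log\Vol D\to\frac\beta2V(v\wedge g)$, that is $\Leb D=e^{-n^2J(v)+o(n^2)}$.

\emph{Volume of $D_\Lambda$.} There is a constant $C$ with $e^{-Cn}\Cube_n\subset D\subset\Cube_n$ for large $n$. So $D_\Lambda+e^{-Cn}\Cube_n\subset2D$. On the other hand, each slice of $D$ parallel to $E_\Lambda$ lies in a translate of $2D_\Lambda$. Therefore
\[
\log\Leb D_\Lambda=\log\Leb D+O(n+n|\Lambda|)=-n^2J(v)+o(n^2).
\]

\emph{From volumes to probabilities.} The event in (a) confines $Q$ to a translate of $2e^{\eps_nn}D_\Lambda$. The event in (b) holds when $Q\in Q_0+\frac\delta2D_\Lambda$. Write either of these two sets as $x+D'$. Let $\Gamma=e^{-(C+1)n}\Cube_n\cap E_\Lambda$, so that $2\Gamma\subset D'$ for large $n$. By Fubini's theorem,
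\[
\int_{x+D'/2}\frac{\PP(Q\in y+\Gamma)}{\Leb\Gamma}\,dy\ \le\ \PP(Q\in x+D')\ \le\ \int_{x+2D'}\frac{\PP(Q\in y+\Gamma)}{\Leb\Gamma}\,dy .
\]
By independence and \eqref{A}, the integrand is at most $e^{o(n^2)}$ for all $y$, and at least $e^{-o(n^2)}$ when $\|y\|\le\delta$. Both bounds follow.
\end{proof}

Suppose now that all moments of $a_0$ are finite, which is automatic if $\gamma>0$. For $\eps,p>0$ and large $n$, the probability that more than $\eps n$ coefficients exceed $e^{\eps n}$ in modulus is at most $2^{n+1}(e^{-p\eps n}\EE|a_0|^p)^{\eps n}$. Since $p$ is arbitrary, we can and do choose $\eps_n$ such that
\begin{equation}\label{good}
\frac1{n^2}\log\PP\big(|\Lambda_n|>\eps_nn\big)\to-\infty,\qquad\text{where }\Lambda_n=\{k\le n:|a_k|>e^{\eps_nn}\}.
\end{equation}
Let $\mathcal G_n=\{|\Lambda_n|\le\eps_nn\}$ and $N_n=n^{-2}\sum_{k\in\Lambda_n}\log^2|a_k|$.

\begin{proposition}[Joint cost]\label{joint}
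Assume that all moments are finite, and let $v$ be a continuous potential. Then $\PP(P_n\in B_n(v))\le e^{-n^2J(v)+o(n^2)}$. If $\gamma$ exists and is finite, then for every $\tau\in\RR$
\[
\PP\big(P_n\in B_n(v),\ N_n\ge\tau\big)\le e^{-n^2(J(v)+\gamma\tau)+o(n^2)}.
\]
\end{proposition}

\begin{proof}
By \eqref{good} we may restrict to $\mathcal G_n$. There are at most $2^{n+1}$ values $\Lambda$ of $\Lambda_n$. For each of them, condition on $(a_k)_{k\in\Lambda}$ and apply Proposition \ref{small}(a) with $S=\sum_{k\in\Lambda}a_kR_{n,k}$. This gives the first bound, and also the second one if $\gamma\tau\le0$.

If $\gamma\tau>0$, take $0<\gamma'<\gamma$, so that $\EE\exp(\gamma'(\log^+|a_0|)^2)<\infty$. The condition $N_n\ge\tau$ only involves $(a_k)_{k\in\Lambda}$. By Markov's inequality it contributes a further factor
\[
\PP\Big(\sum_{k\in\Lambda}(\log^+|a_k|)^2\ge\tau n^2\Big)\le e^{-\gamma'\tau n^2+O(n)}.\qedhere
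\]
\end{proof}

\subsection{Step 2: Effect of the large coefficients}

For the rest of this section we assume \eqref{monomial}. The present step is deterministic. Let $\vartheta=z\frac d{dz}$, so that $\vartheta R_{n,k}=kR_{n,k}$. For $k\in\Lambda\subset\{0,\dots,n\}$, define
\[
\Pi_{\Lambda,k}=\prod_{j\in\Lambda\setminus\{k\}}\frac{\vartheta-j}{k-j}.
\]
This operator fixes $R_{n,k}$ and kills $R_{n,j}$ for $j\in\Lambda\setminus\{k\}$. By Lagrange's interpolation formula, $\sum_{k\in\Lambda}\Pi_{\Lambda,k}$ is the identity.

\begin{lemma}[Separation of the terms]\label{euler}
Let $H_n\prec u$ and $k_n\in\Lambda_n\subset\{0,\dots,n\}$, with $|\Lambda_n|=o(n)$. Then $(\vartheta-k_n)H_n\prec u$ and $\Pi_{\Lambda_n,k_n}H_n\prec u$.
\end{lemma}

\begin{proof}
Let $v$ be smooth on $\Sph$. The function $x\mapsto(v+\psi)(e^x)$ is Lipschitz on $\CC$. Apply Cauchy's inequality to $x\mapsto H(e^x)$ on discs of radius $1/n$. It gives $\|(\vartheta-j)H\|_v\le Cn\|H\|_v$ for $0\le j\le n$, where $C$ depends only on $v$.

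Let $m=|\Lambda_n|-1$. The $i$-th smallest of the nonzero numbers $|k_n-j|$ is at least $i/2$. Hence the operator norm of $\Pi_{\Lambda_n,k_n}$ is at most $(2Cn)^m/m!$. This is $e^{o(n)}$ because $m=o(n)$.
\end{proof}

\begin{proposition}[Large coefficients act by filling]\label{structure}
Let $P_n=\sum b_{n,k}R_{n,k}\in\KK_n[X]$, for $n$ in an infinite set, satisfy $u_{P_n}\to u\in\Pot$. Assume that $\Lambda_n=\{k:|b_{n,k}|>e^{\eps_nn}\}$ has $o(n)$ elements, and put
\[
\xi_n=\Big\{\Big(\frac kn,\frac1n\log|b_{n,k}|\Big):k\in\Lambda_n\Big\}.
\]
Let $\xi$ be the set of all $(t,s)$ with $s>0$ that are limits of points of $\xi_n$ along a subsequence. Then the sets $\xi_n$ are uniformly bounded, and $u=(u\wedge g)^\xi$.
\end{proposition}

\begin{proof}
Boundedness follows from \eqref{cauchy}. Put $w=u\wedge g$. If $\Lambda_n$ is empty, replace it by $\{0\}$. Let $Q_n=\sum_{k\notin\Lambda_n}b_{n,k}R_{n,k}$, so that $Q_n\prec g$. For $k\in\Lambda_n$, let
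\[
H_{n,k}=\Pi_{\Lambda_n,k}P_n=b_{n,k}R_{n,k}+\Pi_{\Lambda_n,k}Q_n .
\]
Consider indices $k_n\in\Lambda_n$ and a subsequence along which $(k_n/n,\frac1n\log^+|b_{n,k_n}|)$ tends to some $(t,s)$. Write $H_n=H_{n,k_n}$ and $T_n=b_{n,k_n}R_{n,k_n}$. By Lemma \ref{euler},
\begin{equation}\label{twodom}
H_n\prec u,\qquad H_n-T_n\prec g .
\end{equation}
If $s=0$, then $T_n\prec g$, so $H_n\prec w$ by \eqref{dom}. If $s>0$, we claim that
\begin{equation}\label{claim}
w_{t,s}\le u\qquad\text{and}\qquad H_n\prec w_{t,s}.
\end{equation}

The claim implies the proposition. Its first part gives $w^\xi\le u$. By extracting subsequences, its second part and the case $s=0$ give $H_{n,k_n}\prec w^\xi$ for every choice of $k_n\in\Lambda_n$. Let $v>w^\xi$ be continuous, and choose $k_n$ to maximize $\|H_{n,k}\|_v$. Since $P_n=\sum_kH_{n,k}$, we get $\|P_n\|_v\le n+1$ for large $n$. Hence $u\le w^\xi$.

\emph{First part of \eqref{claim}.} Put $\ell=\ell_t+s$ and $\Omega=\Omega_{t,s}(w)$. Then $u_{T_n}\to\ell$ in $\Pot$ and locally uniformly on $\CC^*$. The quotient $\rho_n=H_n/T_n$ is holomorphic on $\CC^*$. By \eqref{twodom} it tends to $1$ on $\{g<\ell\}\cap\CC^*$. Moreover
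\[
zT_n\rho_n'=(\vartheta-k_n)H_n=(\vartheta-k_n)(H_n-T_n).
\]
By Lemma \ref{euler}, this polynomial is dominated by $u$ and by $g$, hence by $w$. So for every compact $E\subset\CC^*$,
\begin{equation}\label{derivative}
\varlimsup_{n\to\infty}\frac1n\log\max_E|\rho_n'|\le\max_E(w-\ell).
\end{equation}
In particular $\rho_n'\to0$ locally uniformly on the connected set $\Omega\cap\CC^*$. It follows that $\rho_n\to1$, and so $u_{H_n}\to\ell$, on this set. Since $H_n\prec u$, we obtain $\ell\le u$ on $\Omega$. Thus $w_{t,s}\le u$.

\emph{Second part of \eqref{claim}.} Let $h$ be a limit point of $u_{H_n}$. We know that $h\le u$, that $h\le\max(g,\ell)$, and that $h=\ell$ on $\Omega$. We must show that $h\le w$ outside $\Omega$.

Let $z_0\in\partial\Omega\cap\CC^*$, so that $w(z_0)\ge\ell(z_0)$. A small closed disc $E$ centered at $z_0$ meets $\Omega$. Hence $\max_E|\rho_n|\le2+\max_E|\rho_n'|$ for large $n$. The right side of \eqref{derivative} is nonnegative here, so $h\le\ell+\max_E(w-\ell)$ in the interior of $E$. Shrinking $E$ gives $h(z_0)\le w(z_0)$.

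By (P6), the function equal to $w$ on $\Omega$ and to $\max(w,h)$ elsewhere defines a potential. It is below $u$. It is also below $g$, because $\ell\le g$ outside $\Omega$. By maximality of $w=u\wedge g$, it equals $w$.
\end{proof}

The next proposition provides the converse construction. It shows that a large term can be cancelled outside $\Omega_{t,s}(w)$ by a polynomial with small coefficients.

\begin{proposition}[Splitting of a monomial]\label{split}
Let $w\le g$, $t\in[0,1]$ and $s>0$. There exist $F_n,G_n\in\KK_n[X]$ such that
\[
e^{ns}R_{n,\lfloor tn\rfloor}=F_n+G_n,\qquad F_n\prec w_{t,s},\qquad G_n\prec g.
\]
\end{proposition}

\begin{proof}
Denote the left side by $T_n$, and put $\ell=\ell_t+s$ and $\Omega=\Omega_{t,s}(w)$. Fix continuous potentials $v_1>w_{t,s}$ and $v_2>g$. By a diagonal argument, it is enough to find a decomposition with $\|F_n\|_{v_1}\le e^{o(n)}$ and $\|G_n\|_{v_2}\le e^{o(n)}$.

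Choose a continuous potential $v_0$ with $w<v_0<\min(v_1,v_2)$. The compact set $\{v_0\le\ell\}$ lies in $\{w<\ell\}$, so its intersection $Z$ with the component $\Omega$ is compact. Let $\chi:\Sph\to[0,1]$ be smooth, supported in $\Omega$ and equal to $1$ near $Z$. Since $\ell\le g$ outside $\Omega$, we have
\[
\ell<v_0\text{ on }\supp d\chi,\qquad \ell<v_1\text{ on }\supp\chi,\qquad \ell<v_2\text{ on }\supp(1-\chi).
\]
By (P3), the same inequalities hold for $u_{T_n}$ when $n$ is large.

We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor}. If $\Psi$ is subharmonic on $\CC$ and $\int|y|^2e^{-\Psi}<\infty$, the equation $\partial q/\partial\bar z=y$ has a solution such that
\[
\int|q|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|y|^2e^{-\Psi},
\]
the integrals being taken for Lebesgue measure. Take $\Psi=2n(v_0+\psi)$ and $y=T_n\,\partial\chi/\partial\bar z$, and call the solution $q_n$. The right side is at most $\int|\partial\chi/\partial\bar z|^2$, which is finite and independent of $n$.

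The functions $F_n=\chi T_n-q_n$ and $G_n=(1-\chi)T_n+q_n$ are entire, their sum is $T_n$, and
\[
\int|F_n|^2e^{-2n(v_1+\psi)}d\omega+\int|G_n|^2e^{-2n(v_2+\psi)}d\omega=O(1).
\]
An entire function that is square integrable against $(1+|z|^2)^{-n-2}$ is a polynomial of degree at most $n$. Now apply the sub-mean inequality on small discs of fixed radius in the charts $z$ and $1/z$. By uniform continuity of the weights, it gives $\|F_n\|_{v_1}+\|G_n\|_{v_2}\le C_\eps e^{\eps n}$ for every $\eps>0$. In the real case we replace the coefficients by their real parts. This does not increase the norms, since $v_1$ and $v_2$ are symmetric.
\end{proof}

\subsection{Step 3: Proof of the large deviation principle on the sphere}

\subsubsection{Study of the rate function}

\begin{lemma}[Properties of the filling]\label{filling}
Let $w\le g$ and $u=w^\xi$. Then $u=(u\wedge g)^\xi$, and $\max(u,g)$ is invariant under rotations.
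\end{lemma}

\begin{proof}
Let $w'=u\wedge g\ge w$. Fix $(t,s)\in\xi$, and put $\ell=\ell_t+s$, $\Omega=\Omega_{t,s}(w)$ and $\Omega'=\Omega_{t,s}(w')\subset\Omega$. The set $O=(\{w'<\ell\}\cap\Omega)\setminus\Omega'$ is a union of components of $\{w'<\ell\}$. On $O$ we have $\ell\le u$ and $\ell\le g$. By (P6), raising $w'$ to $\ell$ on $O$ gives a potential below $\min(u,g)$. So $O$ is empty. It follows that $w_{t,s}\le w'_{t,s}\le u$, which proves the first claim.

The second claim follows from the identity $\max(w_{t,s},g)=\max(\ell_t+s,g)$.
\end{proof}

In particular, for given $u=w^\xi$ and $\xi$, the best choice in \eqref{rate} is $w=u\wedge g$. Its cost is $J(u)+\gamma|\xi|^2$. Here and below, $0\cdot\infty=0$.

\subsubsection{Large deviations upper bound}

Let $\mu\in\Mes(\Sph)$ and $0<L<I_\gamma(\mu)$. We show that $\mu$ has an open neighborhood $\mathcal V$ such that
\begin{equation}\label{upper}
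\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in\mathcal V)\le-L.
\end{equation}
In the real case $\mu_n$ lies in the closed set of symmetric measures, so we may assume that $\mu$ is symmetric. By \eqref{good} we may restrict to $\mathcal G_n$. Write $u_n=u_{P_n}=U_{\mu_n}+c_n$. We distinguish three ranges for $c_n$.

\begin{itemize}\item\textbf{Bounded values}\end{itemize}

Fix $u$ with $\mu_u=\mu$. We first find a neighborhood $\mathcal U$ of $u$ such that $\PP(\mathcal G_n,\ u_n\in\mathcal U)\le e^{-Ln^2}$ for large $n$. If no $\xi$ satisfies $u=(u\wedge g)^\xi$, then Proposition \ref{structure} shows that this event is empty for small $\mathcal U$ and large $n$.

Otherwise, let $\tau_0$ be the infimum of $|\xi|^2$ over such $\xi$. Then $J(u)+\gamma\tau_0\ge I_\gamma(\mu)>L$. Choose $j$ and a real number $\tau<\tau_0$ with $J(u^j)+\gamma\tau>L$. We claim that, for small $\mathcal U$ and large $n$, the event forces $N_n\ge\tau$.

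If not, there is a sequence of polynomials as in Proposition \ref{structure}, with limit $u$ and with $|\xi_n|^2<\tau$. Pass to a subsequence along which $\xi_n\cup\{(0,0)\}$ converges in the Hausdorff metric, and apply the proposition to this subsequence. Any finitely many distinct points of $\xi$ are then simultaneous limits of distinct points of $\xi_n$. So $|\xi|^2\le\tau<\tau_0$, a contradiction.

By (P3) we can also require $\mathcal U\subset\{u':u'<u^j\}$. Proposition \ref{joint} now gives the bound.

For a given $M$, finitely many of these neighborhoods cover $\{U_\mu+c:|c|\le M\}$. By (P1), their union contains $\{U_\sigma+c:\sigma\in\mathcal V,\ |c|\le M\}\cap\Pot_\KK$ for some neighborhood $\mathcal V$ of $\mu$. This handles the range $|c_n|\le M$.

\begin{itemize}\item\textbf{Large negative values}\end{itemize}

If $c_n<-M$, then $P_n\in B_n(-M)$. We take $M$ so large that $J(-M)>L$, and we use Proposition \ref{joint}.

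\begin{itemize}\item\textbf{Large positive values}\end{itemize}

If $c_n>M$, then $\max_k|a_k|\ge e^{(M-C)n}$, for a constant $C$ depending only on the bases. When $\gamma>0$ and $M$ is large, this has probability at most $e^{-Ln^2}$ for large $n$.

Let $\gamma=0$. Then $\mu$ is not invariant under rotations, since $I_0(\mu)>0$. We claim that $\mathcal G_n\cap\{\mu_n\in\mathcal V,\ c_n>M\}$ is empty for small $\mathcal V$ and large $M$ and $n$. If not, there is a sequence of polynomials satisfying $\mathcal G_n$ with $\mu_n\to\mu$ and $c_n\to\infty$. Fix $c$, and apply Proposition \ref{structure} to $e^{n(c-c_n)}P_n$, whose potential tends to $U_\mu+c$. By Lemma \ref{filling}, $\max(U_\mu,g-c)$ is invariant under rotations. Letting $c\to\infty$ shows that $U_\mu$ is invariant too, a contradiction. This proves \eqref{upper}.

\subsubsection{Large deviations lower bound}

Let $u=w^\xi$ with $w\le g$, and let $\mathcal U$ be an open neighborhood of $u$. We show that
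\begin{equation}\label{lower}
\varliminf_{n\to\infty}\frac1{n^2}\log\PP(u_n\in\mathcal U)\ge-\frac\beta2\big(V(g)-V(w)\big)-\gamma|\xi|^2.
\end{equation}
We may assume that $V(w)>-\infty$. By Choquet's lemma, $w^\xi$ is a limit of potentials $w^{\xi'}$ with $\xi'\subset\xi$ finite. Also, $w_{t,s}$ increases with $s$. So we may assume that $\xi=\{(t_i,s_i):1\le i\le m\}$ with distinct $t_i$. By Lemma \ref{filling}, we may finally assume that $w=u\wedge g$.

\begin{itemize}\item\textbf{Choice of the large coefficients}\end{itemize}

Let $k_i=\lfloor t_in\rfloor$ and $\Lambda=\{k_1,\dots,k_m\}$. Proposition \ref{split} gives decompositions $e^{ns_i}R_{n,k_i}=F_{n,i}+G_{n,i}$ with $F_{n,i}\prec u$ and $G_{n,i}\prec g$. By \eqref{cauchy} and the continuity of $g$, we have $\|G_{n,i}\|\le e^{\theta_nn}$ for some $\theta_n\to0$.

For each $\eta>0$,
\[
\log\PP(x\le|a_0|\le x^{1+\eta})=-(\gamma+o(1))\log^2x\qquad(x\to\infty).
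\]
This follows from \eqref{gamma} if $\gamma>0$, and it is assumed if $\gamma=0$. We can therefore enlarge $\theta_n\to0$ so that $n\theta_n\to\infty$ and the event
\[
W_n=\big\{e^{n(s_i-3\theta_n)}\le|a_{k_i}|\le e^{n(s_i-2\theta_n)}\text{ for all }i\big\}
\]
has probability at least $e^{-\gamma|\xi|^2n^2-o(n^2)}$. We condition on values of the $a_{k_i}$ in $W_n$, and we denote the conditional probability by $\PP'$. Write $P_n=S+Q$, with $S=\sum_ia_{k_i}R_{n,k_i}$. The estimates below are uniform in these values.

\begin{itemize}\item\textbf{Keeping the potential below $u^j$}\end{itemize}

Let $G_{n,l}[k]$ be the coordinate of $G_{n,l}$ on $R_{n,k}$. The system
\[
\lambda_i-e^{-ns_i}\sum_{l=1}^m\lambda_lG_{n,l}[k_i]=e^{-ns_i}a_{k_i}\qquad(1\le i\le m)
\]
has a matrix tending to the identity. For large $n$ it has a solution in $\KK^m$ with $\max|\lambda_i|\le2e^{-2\theta_nn}$. The equations say that $\sum_i\lambda_iF_{n,i}=S+Q_0$ with $Q_0\in E_\Lambda$. The coordinates of $Q_0$ outside $\Lambda$ are those of $-\sum_i\lambda_iG_{n,i}$. Hence $\|Q_0\|\le2me^{-\theta_nn}\to0$. For fixed $j$ and large $n$, we also have $S+Q_0\in\frac12B_n(u^j)$. Since $J(u^j)\le J(u)$, Proposition \ref{small}(b) gives
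\begin{equation}\label{below}
\PP'\big(\|Q\|\le\delta,\ u_n\le u^j\big)\ge e^{-n^2J(u)-o(n^2)}\qquad\text{for every }j.
\end{equation}

\begin{itemize}\item\textbf{Localization near $u$}\end{itemize}

Call an open set $\mathcal O\subset\Pot_\KK$ \emph{negligible} if there is $L>J(u)$ such that $\PP'(\|Q\|\le\delta,\ u_n\in\mathcal O)\le e^{-Ln^2}$ for large $n$. By Proposition \ref{small}(a), the set $\mathcal O_0=\{u':c_{u'}<-M\}$ is negligible for large $M$. By the same proposition and (P3), every $u'$ with $J(u')>J(u)$ has a negligible neighborhood.

Consider all sequences of polynomials that satisfy $W_n$ and $\|Q\|\le\delta$. Their potentials are uniformly bounded above. Let $\mathcal K$ be the set of their limit points outside $\mathcal U\cup\mathcal O_0$; it is compact. By Proposition \ref{structure}, each $u'\in\mathcal K$ satisfies $u'=(u'\wedge g)^\xi$, with our set $\xi$. There are two possibilities.

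If $u'\le u$, then $u'\wedge g\le u\wedge g$. Equality would give $u'=u\in\mathcal U$. So $J(u')>J(u)$ by strict monotonicity of $V$, and $u'$ has a negligible neighborhood. If $u'\not\le u$, then $u'$ has a neighborhood which misses the closed set $\{u'':u''\le u^j\}$ for all large $j$.

Cover $\mathcal K$ by finitely many such neighborhoods, and fix $j$ large enough for all those of the second kind. For large $n$, on the event \eqref{below}, the potential $u_n$ lies in $\mathcal U$, in $\mathcal O_0$, or in one of the negligible neighborhoods. Subtracting the negligible contributions leaves $\PP'(u_n\in\mathcal U)\ge e^{-n^2J(u)-o(n^2)}$. Integrating over $W_n$ proves \eqref{lower}.

\begin{itemize}\item\textbf{Conclusion}\end{itemize}

For $\gamma=0$, it remains to consider a measure $\mu$ invariant under rotations. For $c\in\RR$, the function $U_\mu+c+\psi$ is convex in $\log|z|$, with slopes in $[0,1]$. It is the supremum of its supporting lines. Hence $\max(U_\mu+c,g)=g^\xi$, where $\xi=\{(t,s):s>0,\ \ell_t+s\le U_\mu+c\}$. The measure of this potential tends to $\mu$ as $c\to\infty$, and the right side of \eqref{lower} is $0$.

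In all cases, we have shown that every open set $\mathcal V\subset\Mes(\Sph)$ satisfies
\[
\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in\mathcal V)\ge-\inf_{\mathcal V}I_\gamma.
\]
Applied to the set $\mathcal V$ of \eqref{upper}, this gives $I_\gamma\ge L$ on $\mathcal V$. So $I_\gamma$ is lower semi-continuous. Since $\Mes(\Sph)$ is compact, $I_\gamma$ is good and \eqref{upper} implies the upper bound for all closed sets.

\subsection{Step 4: Return to the plane}

Let $\gamma>0$ and $I_\gamma(\mu)<\infty$. Then $\mu=\mu_u$ for some $u\ge w$ with $V(w)>-\infty$. So $\mu$ has finite energy, and it has no atom at $\infty$. The weak topology of $\Mes(\CC)$ is induced by that of $\Mes(\Sph)$, and $\mu_n\in\Mes(\CC)$ almost surely. By \cite[Lemma 4.1.5]{DZ}, the large deviation principle holds in $\Mes(\CC)$. The level sets are unchanged, so they are compact. This ends the proof of Theorem \ref{thmheavy}.\qed

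\section{Large deviations for general orthogonal polynomials}

\begin{proof}[Proof of Theorem \ref{thmuniv}, part 1]
We follow the same four steps. Step 1 was proved for all regular bases.

\emph{Step 2.} Since $\gamma=\infty$, we have $n^{-2}\log\PP(\|P_n\|>e^{\eps n})\to-\infty$ for every $\eps>0$. Choose $\eps_n\to0$ for which this remains true, and replace $\mathcal G_n$ by $\{\|P_n\|\le e^{\eps_nn}\}$. By \eqref{dom}, any sequence of polynomials satisfying this condition is dominated by $g$. So $c_n$ is bounded above, and every limit point $u$ of $u_n$ satisfies $u=u\wedge g$. This replaces Proposition \ref{structure}, with $\xi=\emptyset$.

\emph{Step 3, upper bound.} If $u\not\le g$, the event $\mathcal G_n\cap\{u_n\in\mathcal U\}$ is empty for a small neighborhood $\mathcal U$ of $u$ and large $n$. If $u\le g$, we take $\mathcal U=\{u':u'<u^j\}$ and use Proposition \ref{small}(a) with $\Lambda=\emptyset$ and $S=0$. The same proposition handles the range $c_n<-M$, and the covering argument is unchanged.

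\emph{Step 3, lower bound.} Let $u\le g$ with $J(u)<\infty$. Proposition \ref{small}(b), with $\Lambda=\emptyset$ and $S=Q_0=0$, gives \eqref{below}. The localization applies with $\xi=\emptyset$.

We obtain the large deviation principle in $\Mes(\Sph)$, with rate function
\[
\inf\{J(u):u\in\Pot_\KK,\ u\le g,\ \mu_u=\mu\}.
\]
When this set is nonempty, the infimum is attained at $u=U_\mu-\sup(U_\mu-g)$. In all cases it equals $I(\mu)$. Step 4 is unchanged.
\end{proof}

\section{Necessity of the tail conditions}

In this section the bases are regular and graded. We compare two ways of producing the same deviation. One coefficient of size $e^{sn}$ has a cost of order $s^2$, whereas making many coefficients small has a cost of order $s$. For $s>0$, put
\[
\ell=\inf_\CC(g+\psi)-\psi\le g,\qquad g_s=\max(g,\ell+s),\qquad\sigma_s=\mu_{g_s}.
\]
The function $g_s+\psi$ is constant on the nonempty open set $\{g<\ell+s\}\subset\CC$. So $\sigma_s$ does not charge this set, and $g_s=g$ holds $\sigma_s$-almost everywhere.

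\subsection{Step 1: Two lemmas}

\begin{lemma}[An almost constant basis element]\label{constant}
There are indices $k_n$ such that $u_{R_{n,k_n}}\to\ell$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$, and $j$ with $V(g^j)<V(g)+\eps^2$. Let $N$ be the number of indices $k$ such that $\|R_{n,k}\|_{g^j}<e^{-\eps n}$. Multiply these basis elements by $e^{\eps n}$. For large $n$, the set $\Cube_n$ of the new basis lies in $(n+1)B_n(g^j)$. Comparing volumes gives $V(g)+2\eps\varlimsup N/n\le V(g^j)$. So $N<\eps n$ for large $n$, and some $k\le\eps n$ satisfies $\sup(u_{R_{n,k}}-g)\ge-\eps$.

A diagonal argument gives $k_n=o(n)$ with $\sup(u_{R_{n,k_n}}-g)\ge-o(1)$. These potentials form a relatively compact sequence. Since $\deg R_{n,k_n}=o(n)$, their measures tend to $\delta_\infty$. So any limit point has the form $\ell-c$, and $c\ge0$ by (R1). The function $v=\max(\ell,\inf g)$ is continuous and below $g$. If $c>0$, then (P3) gives $u_{R_{n,k_n}}<v-c/2$ along a subsequence, a contradiction.
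\end{proof}

\begin{lemma}[Linear cost]\label{linear}
Let $0\le\eta\le1$ and $w\le g$, with $\int(g-w)\,d\sigma_s\ge\eta s$. Then $V(g)-V(w)\ge\eta^2s$. In particular, $J(g_s-\eta s)\ge\frac\beta2\eta^2s$.
\end{lemma}

\begin{proof}
We may assume that $V(w)>-\infty$. Since $0\le g_s-g\le s$,
\[
\En(\sigma_s-\mu_g)=\int(g_s-g)\,d(\mu_g-\sigma_s)\le s.
\]
Let $\sigma=(1-\eta)\mu_g+\eta\sigma_s$. Using \eqref{square} for $w$ and then for $g$, we get
\begin{align*}
V(w)\le\En(\sigma)+2\int w\,d\sigma&\le\En(\sigma)+2\int g\,d\sigma-2\eta^2s\\
&=V(g)+\eta^2\En(\sigma_s-\mu_g)-2\eta^2s\le V(g)-\eta^2s.
\end{align*}
For the last claim, take $w=(g_s-\eta s)\wedge g$.
\end{proof}

\subsection{Step 2: Reading the tail from the rate function}

Let $\gamma_-\le\gamma_+$ be the lower and upper limits in \eqref{gamma}. Suppose that $(\mu_n)$ satisfies a large deviation principle in $\Mes(\Sph)$, with rate function $\tilde I$. The set
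\[
\mathcal K_s=\{u\in\Pot_\KK:\max(u,g)=g_s\}
\]
is compact. Its elements satisfy $u\le g_s$ and $\sup(u-g)=s$. Put $m(s)=\min_{u\in\mathcal K_s}\tilde I(\mu_u)$. We claim that
\begin{equation}\label{cheap}
m(s)\le\gamma_-s^2.
\end{equation}
We may assume that $\gamma_-<\infty$. Let $\gamma'>\gamma_-$. There are arbitrarily large $y$ with $\PP(y\le\log|a_0|\le y+1)\ge e^{-\gamma'y^2}$, since otherwise a summation would give $\gamma_-\ge\gamma'$. For such $y$, let $n=\lfloor y/s\rfloor$. Consider the event that $y\le\log|a_{k_n}|\le y+1$, with $k_n$ as in Lemma \ref{constant}, and that $|a_k|\le1$ for the other indices. Its probability is at least $e^{-\gamma's^2n^2-O(n)}$.

On this event $P_n=T_n+Q_n$, with $u_{T_n}\to\ell+s$ and $Q_n\prec g$. Hence $P_n\prec g_s$. No subsequence of $c_n$ tends to $-\infty$, because we would then have $T_n\prec g$ along it. If $u_n\to u$ along a subsequence, then $T_n=P_n-Q_n\prec\max(u,g)$, so $u\in\mathcal K_s$. Thus, for large $y$, the event forces $\mu_n$ into any given closed neighborhood of $\{\mu_u:u\in\mathcal K_s\}$. The large deviations upper bound and the lower semi-continuity of $\tilde I$ give \eqref{cheap}.

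\begin{proof}[Proof of Theorem \ref{thmuniv}, part 2]
By contraction, we may assume that the principle holds in $\Mes(\Sph)$ with $\tilde I=I$. For $u\in\mathcal K_s$, Lemma \ref{linear} gives
\[
I(\mu_u)=J(u-s)\ge J(g_s-s)\ge\tfrac\beta2s.
\]
By \eqref{cheap}, $\gamma_-\ge\beta/(2s)$ for every $s>0$. Hence $\gamma_-=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtail}]
We show that $\varliminf_{s\to0}m(s)/s^2\ge\gamma_+$. Together with \eqref{cheap}, this gives
\[
\gamma_-=\gamma_+=\lim_{s\to0}\frac{m(s)}{s^2}.
\]
We may assume that $\gamma_+>0$. Fix $0<\gamma'<\gamma_+$, $0<\eta<1$, $s>0$ and $u\in\mathcal K_s$. By definition of $\gamma_+$ and a union bound, there are infinitely many $n$ such that
\[
\PP\big(\|P_n\|>e^{(1-\eta)sn}\big)\le e^{-\gamma'(1-\eta)^2s^2n^2}.
\]
Consider a sequence of polynomials with $\|P_n\|\le e^{(1-\eta)sn}$ and $\mu_n\to\mu_u$. Any limit point of $u_n$ has the form $u+c$ and is below $g+(1-\eta)s$. So $c\le-\eta s$, and $P_n\prec g_s-\eta s$.

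Let $v>g_s-\eta s$ be a continuous potential. By the previous paragraph, $\mu_u$ has an open neighborhood $\mathcal V$ such that, for large $n$, the conditions $\mu_n\in\mathcal V$ and $\|P_n\|\le e^{(1-\eta)sn}$ force $P_n\in B_n(v)$. The first bound of Proposition \ref{joint} and the large deviations lower bound now give
\[
\tilde I(\mu_u)\ge\min\big(\gamma'(1-\eta)^2s^2,\ J(v)\big).
\]
Let $v$ decrease to $g_s-\eta s$. By Lemma \ref{linear}, $m(s)\ge\min(\gamma'(1-\eta)^2s^2,\frac\beta2\eta^2s)$. Divide by $s^2$, then let $s\to0$, $\eta\to0$ and $\gamma'\to\gamma_+$.
\end{proof}

\subsection{Application to Kac polynomials}

\begin{proof}[Proof of Corollary \ref{hole}]
Put $\rho=\log r$ and
\[
\Theta(s)=\gamma s^2+\frac\beta{2\rho}\big((\rho-s)^+\big)^2.
\]
The minimum of $\Theta$ on $[0,\infty)$ is $\beta\gamma\rho^2/(\beta+2\gamma\rho)$, and it is attained in $(0,\rho)$. For Kac polynomials $g+\psi=\log^+|z|$, and $\sigma_\rho$ is the uniform measure on $\{|z|=r\}$.

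The measures that do not charge $\{|z|<r\}$ form a closed set. Let $u=w^\xi$ have its measure in this set, with $s=|\xi|<\infty$. Then $u\le g+s$, and $u+\psi$ is harmonic in the disc. Therefore
\[
\int(w+\psi)\,d\sigma_\rho\le\int(u+\psi)\,d\sigma_\rho=u(0)\le s.
\]
So $\int(g-w)\,d\sigma_\rho\ge(\rho-s)^+$. By Lemma \ref{linear}, the cost of $(w,\xi)$ in \eqref{rate} is at least $\Theta(s)$. The upper bound follows from Theorem \ref{thmheavy}.

Conversely, let $0<s<\rho$. If $|a_0|>e^{sn}$ and $|a_k|\le e^{sn-k\rho}/n$ for $1\le k\le n$, then $P_n$ has no zero in the disc. By \eqref{gamma} and \eqref{A}, the logarithm of the probability of this event is at least
\[
-n^2\Big(\gamma s^2+\beta\int_0^1(t\rho-s)^+dt\Big)-o(n^2)=-n^2\Theta(s)-o(n^2).\qedhere
\]
\end{proof}

\end{document}
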